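\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\indic}[1]{I_{\{#1\}}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bpi}{\bm{\pi}}

\title{Stability of a Quantum Network with Max-Weight Scheduling:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum network that supplies entanglement to several groups of users. Its links generate Bell pairs at random, each pair lasts one time-slot, and requests wait in queues. Vasantam and Towsley showed that Max-Weight scheduling stabilizes this network when the arrivals are independent and identically distributed over time-slots, have finite second moments, and have rates in a region $\Lambda_Q$ on which the load $\rho$ is less than one. We give a short, self-contained proof of their theorem. We picture each queue as a pile of tokens, so that every token leaves from the height at which it arrived. Max-Weight scheduling, on the other hand, makes the queue sizes found by arrivals at most $\rho$ times those found by departures, on average. Comparing the two facts bounds the queues, and time averaging then gives a stationary distribution with finite mean waiting times. The proof needs neither a Foster--Lyapunov criterion nor fluid limits.
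\end{abstract}

\section{Introduction}

A quantum network creates entanglement for a group of users by measuring Bell pairs on the links that join them. Both the generation of the pairs and the measurements can fail. Groups whose routes share a link compete for its pair, so a scheduler must decide in each time-slot whom to serve.

Vasantam and Towsley \cite{VT21} studied this problem for pairs that decohere after one time-slot. They defined a region $\Lambda_Q$ of request rates and proposed a Max-Weight policy. Their main theorem says that the policy stabilizes the network for all rates in $\Lambda_Q$, provided the arrivals are independent and identically distributed (iid) over time-slots with finite second moments. In this paper we give a simpler proof of that theorem.

The idea is easiest to see in equilibrium, when at most one request of each type arrives per time-slot. Picture each queue as a pile, and let $\ell$ be the mean size of the pile that an arrival finds. Arrivals are placed at mean height at most $\ell+1$. Whatever is placed at some height is removed from that same height. But at load $\rho<1$, the Max-Weight rule makes the mean height of removal at least $\ell/\rho$. Hence
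\[
\ell\le\rho(\ell+1),\qquad\text{that is,}\qquad \ell\le\frac{\rho}{1-\rho}.
\]
The proof below makes this count over a finite horizon and for arbitrary batches, so it does not presuppose an equilibrium.

\medskip\noindent\textbf{Related work:}
Max-Weight scheduling is due to Tassiulas and Ephremides \cite{TE92}, and Tassiulas \cite{T97} treated randomly varying topologies. The shortest stability proof that we know is the textbook one \cite{SY14}, which \cite{VT21} follows. It expands the one-step change of $\sum_iQ_i^2$, converts the spare capacity into a negative drift proportional to the queue sizes outside a finite set, and applies the Foster--Lyapunov criterion. A companion moment bound gives finite means. Other approaches use fluid limits \cite{DP00} or Blackwell approachability \cite{WX21}.

The closest arguments to ours are two variants of the drift method. Neely \cite{N08} measures the load by a scaling factor $\rho$ and bounds time-averaged queue sizes with a Lyapunov drift lemma. Shneer and Stolyar \cite{SS18} use Lyapunov functions built from sums $\sum_{y\le x_i}g(y)$. The total height of our piles is such a function, with $g(y)=y$, so our count is a combinatorial form of a summed quadratic drift inequality.

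The ingredients of our proof are classical. Matching upward and downward steps of a queue is the level-crossing argument by which arrivals and departures see the same queue sizes \cite{C81}. Serving piles from the top appears in the analysis of last-in-first-out backpressure \cite{HMNK13}. Obtaining a stationary distribution from time averages is the method of Krylov and Bogolyubov \cite{KB37}. We are not aware of an earlier proof of Max-Weight stability that combines them in this way.

\medskip\noindent\textbf{Our Contributions:}
Under the assumptions above, we prove the theorem of \cite{VT21} with the following simplifications.
\begin{itemize}
\item The expansion of the quadratic drift is replaced by the observation that a token in a pile never changes height (Lemma~\ref{lem:pile}).
\item The spare capacity is used only as the factor $\rho$ (Lemma~\ref{lem:mw}). There is no drift margin $\epsilon$ to construct, no lower bound on the service rate of the longest queue, and no comparison of norms.
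\item One inequality gives both the stationary distribution and an explicit bound on its mean (Theorem~\ref{thm:main}). We need no recurrence criterion, no irreducibility, and no separate moment theorem.
\end{itemize}
The necessary conditions for stability in \cite{VT21} are a separate result, which we neither use nor reprove.

Section~\ref{sec:model} describes the network. Section~\ref{sec:prelim} defines the policy and counts the piles. Section~\ref{sec:results} proves the theorem, and Section~\ref{sec:concl} concludes. The Appendix deduces the usual recurrence and convergence statements.

\section{System Model}
\label{sec:model}

We use the model of \cite{VT21}. There are $K$ links and $M$ types of requests. A type~$i$ request needs one Bell pair on each link of a fixed set $L_i$, the path or tree that joins its users. In each time-slot $n=0,1,\dots$, link $j$ generates a pair with probability $p_j>0$, independently of the other links. Unused pairs are lost when the slot ends. An attempt to serve a type~$i$ request consumes the pairs on $L_i$ and succeeds with probability $q_i>0$.

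Each type has an infinite buffer, served in order of arrival. The vector $\mf A(n)\in\mathbb Z_+^M$ counts the requests arriving in slot $n$, which can be served from slot $n+1$ onwards. These vectors are iid with mean $\blam$, and the coordinates of one vector may be dependent. Arrivals, link states and measurement outcomes are independent of one another and across slots.

As in \cite{VT21}, the network is \emph{stable} if the queue sizes have a stationary distribution under which the mean waiting times of requests are finite.

\begin{remark}
The model section of \cite{VT21} calls the arrivals stationary, but its proofs use independence across slots, and its appendix states it. Stationarity alone would not suffice. For example, a single queue with service probability $1/2$ is unstable if $A(n)=X$ for all $n$, where $X$ is one Bernoulli variable with mean $1/4$.
\end{remark}

\section{Notation and Preliminary Results}
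\label{sec:prelim}

Let $\mf Q(n)\in\mathbb Z_+^M$ be the vector of queue sizes at the start of slot $n$. Let $\mf T(n)\in\{0,1\}^K$ indicate the links that have a pair in that slot, and let $\mf D(n)\in\{0,1\}^M$ count the requests served. Then $\mf D(n)\le\mf Q(n)$ and
\begin{equation}
\mf Q(n+1)=\mf Q(n)-\mf D(n)+\mf A(n).
\end{equation}

\begin{defn}[Matching]
A matching is the indicator vector $\bpi\in\{0,1\}^M$ of a maximal collection of types whose link sets are pairwise disjoint. We write $\mathcal M$ for the set of matchings.
\end{defn}

Given queue sizes $\mf x$, link states $\mf a$ and a selected matching $\bpi$, a type~$i$ request is served with probability
\begin{equation}
\label{eq:u}
u_i(\mf x,\mf a,\bpi)=q_i\,\indic{\pi_i=1}\,\indic{x_i>0}\,\indic{a_j=1\text{ for all }j\in L_i}.
\end{equation}

\begin{defn}[Max-Weight Scheduling]
In slot $n$ the scheduler selects a matching $\bpi\in\mathcal M$ that maximizes $\mf u(\mf Q(n),\mf T(n),\bpi)\cdot\mf Q(n)$. Ties are broken by any fixed rule, possibly randomized, that depends only on $\mf Q(n)$ and $\mf T(n)$.
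\end{defn}

Under this policy $\{\mf Q(n)\}$ is a Markov chain, whose transition matrix we denote by $P$. Our preliminary result holds on every sample path and for every policy. For $\mf x\in\mathbb Z_+^M$, put
\[
h(\mf x)=\sum_{i=1}^M(1+2+\dots+x_i).
\]

\begin{lemma}
\label{lem:pile}
For every $n\ge1$,
\begin{equation}
\sum_{t<n}\mf D(t)\cdot\mf Q(t)\;\le\;h(\mf Q(0))+\sum_{t<n}\Big(\mf A(t)\cdot\mf Q(t)+h(\mf A(t))\Big).
\end{equation}
\end{lemma}

\begin{proof}
Represent the size of queue $i$ by a pile of tokens at heights $1,\dots,Q_i(t)$. In slot $t$, remove the top token if $D_i(t)=1$, and then put $A_i(t)$ new tokens on top. The removed token has height $Q_i(t)$, so the left side is the total height of all tokens removed. The new tokens have heights at most $Q_i(t)+1,\dots,Q_i(t)+A_i(t)$, so the right side is at least the total height of all tokens, initial or added. A token never changes height and is removed at most once.
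\end{proof}

The piles only record queue sizes. The requests themselves are still served in order of arrival.

\section{Main Results}
\label{sec:results}

We first recall the rate region of \cite{VT21}. Every $\blam\in\Lambda_Q$ has a representation
\begin{equation}
\label{eq:region}
\blam=\sum_{\mf a\in\{0,1\}^K}\Prob(\mf T(0)=\mf a)\sum_{\mf b,\bpi}v(\mf b,\mf a,\bpi)\,\mf u(\mf b,\mf a,\bpi),
\qquad
\rho:=\max_{\mf a}\sum_{\mf b,\bpi}v(\mf b,\mf a,\bpi)<1,
\end{equation}
where the weights $v$ are non-negative, $\mf b$ ranges over $\mathbb Z_+^M\setminus\{\mf 0\}$, and $\bpi$ ranges over $\mathcal M$. The definition in \cite{VT21} consists of \eqref{eq:region} and a constraint for each link, which we do not need. We fix one representation and call $\rho$ its \emph{load}.

The next lemma is the only place where the proof of the theorem uses the Max-Weight rule. It is the standard comparison with a randomized schedule \cite{TE92,VT21}, written multiplicatively.

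\begin{lemma}
\label{lem:mw}
If $\blam\in\Lambda_Q$, then under Max-Weight scheduling, for every $t$,
\begin{equation}
\blam\cdot\mf Q(t)\le\rho\,\E\big[\mf D(t)\cdot\mf Q(t)\mid\mf Q(t)\big].
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\mf Q(t)=\mf x$, and let $w(\mf a)=\max_{\bpi}\mf u(\mf x,\mf a,\bpi)\cdot\mf x$. The conditional expectation equals $\sum_{\mf a}\Prob(\mf T(0)=\mf a)\,w(\mf a)$. By \eqref{eq:u}, we have $u_i(\mf b,\mf a,\bpi)\le u_i(\mf x,\mf a,\bpi)$ whenever $x_i>0$, so $\mf u(\mf b,\mf a,\bpi)\cdot\mf x\le w(\mf a)$ for all $\mf b$ and $\bpi$. Now take the inner product of \eqref{eq:region} with $\mf x$.
\end{proof}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $\blam\in\Lambda_Q$ and $\E[\sum_iA_i(0)^2]<\infty$. Then the network is stable under Max-Weight scheduling. More precisely, $\{\mf Q(n)\}$ has a stationary distribution $\nu$ with finite mean queue sizes and finite mean waiting times, and
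\begin{equation}
\label{eq:bound}
\E_\nu[\blam\cdot\mf Q]\le\frac{\rho}{1-\rho}\,B,
\qquad\text{where } B=\E[h(\mf A(0))]=\tfrac12\sum_{i=1}^M\big(\E[A_i(0)^2]+\lambda_i\big).
\end{equation}
\end{theorem}

\begin{proof}
Start from any state $\mf x$, and let $S_n=\sum_{t<n}\E[\blam\cdot\mf Q(t)]$. This is finite because $\E[\mf Q(t)]\le\mf x+t\blam$. Since $\mf A(t)$ is independent of $\mf Q(t)$, we have $\E[\mf A(t)\cdot\mf Q(t)]=\E[\blam\cdot\mf Q(t)]$. Lemmas~\ref{lem:mw} and~\ref{lem:pile} therefore give
\begin{equation}
\label{eq:key}
S_n\le\rho\,\big(h(\mf x)+S_n+nB\big),
\qquad\text{that is,}\qquad
\frac{S_n}{n}\le\frac{\rho}{1-\rho}\Big(B+\frac{h(\mf x)}{n}\Big).
\end{equation}

Let $\nu_n$ be the average of the laws of $\mf Q(0),\dots,\mf Q(n-1)$, so that $\E_{\nu_n}[\blam\cdot\mf Q]=S_n/n$. By \eqref{eq:key}, every queue with $\lambda_i>0$ has bounded mean under these laws. A queue with $\lambda_i=0$ never exceeds $x_i$. By Markov's inequality the sequence $(\nu_n)$ is tight. As the state space is countable, a subsequence converges in total variation to a probability distribution $\nu$. Since $\nu_nP-\nu_n=(\delta_{\mf x}P^n-\delta_{\mf x})/n\to0$, we have $\nu P=\nu$. Fatou's lemma shows that $\nu$ has finite means and satisfies \eqref{eq:bound}.

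Finally, Little's law \cite{L61} bounds the mean waiting time of a type with $\lambda_i>0$ by $\E_\nu[Q_i]/\lambda_i<\infty$. To check this directly, start from $\nu$, and let $f(k)$ be the expected number of type~$i$ requests that arrive in slot $t$ and are present at the start of slot $t+k$. By stationarity $f(k)$ does not depend on $t$, and the mean waiting time is $\sum_{k\ge1}f(k)/\lambda_i$. Sorting the requests present at time $n$ by age gives $\sum_{k=1}^nf(k)\le\E_\nu[Q_i]$ for every $n$.
\end{proof}

This completes the proof of the theorem of \cite{VT21}. Because the initial state was arbitrary, the other customary forms of stability follow from the classification of states.

\begin{corollary}
\label{cor:rec}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] From every initial state, $\{\mf Q(n)\}$ almost surely enters a positive recurrent class. Every stationary distribution satisfies \eqref{eq:bound}.
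\item[(ii)] Suppose also that $\Prob(\mf A(0)=\mf 0)>0$, which holds whenever the types arrive independently. Then the stationary distribution is unique, and the law of $\mf Q(n)$ converges to it from every initial state.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

\begin{ex}
Suppose that $\blam\in\Lambda_Q$ is non-zero and $A_i(n)\in\{0,1\}$ for all $i$, as in the simulations of \cite{VT21}. Then $B=\sum_i\lambda_i$, and \eqref{eq:bound} becomes
\[
\ell=\frac{\sum_i\lambda_i\,\E_\nu[Q_i]}{\sum_i\lambda_i}\le\frac{\rho}{1-\rho}.
\]
This is the bound described in the Introduction. Whatever the topology, the mean size of the queue that an arriving request finds is at most that of an $M/M/1$ queue with load $\rho$.
\end{ex}

\section{Conclusions}
\label{sec:concl}

We reproved that Max-Weight scheduling stabilizes the quantum network of \cite{VT21} for iid arrivals with finite second moments and rates in $\Lambda_Q$. The argument reduces to the inequality \eqref{eq:key}, which compares the heights at which tokens enter and leave a pile.

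The decoherence assumption enters through Lemma~\ref{lem:mw}. Since pairs last only one slot, the law of the link states does not depend on earlier decisions. Our proof does not cover networks that store pairs for longer, where this independence fails.

\appendix
\section{Proof of Corollary~\ref{cor:rec}}
\label{app:rec}

We use three standard facts about Markov chains on a countable set \cite{Ch67}. Each positive recurrent class is closed and carries exactly one stationary distribution. Every stationary distribution of the chain is a mixture of these. A chain started in an aperiodic positive recurrent class converges in law to the stationary distribution of that class.

\medskip\noindent
(i) Let $R$ be the union of the positive recurrent classes, and let $\nu_n$ and $\nu$ be as in the proof of Theorem~\ref{thm:main}, for the initial state $\mf x$. The probability of ever visiting $R$ is at least $\nu_n(R)$, which tends to $\nu(R)=1$ along the chosen subsequence. If $\mf x$ lies in a positive recurrent class, then $\nu$ is carried by that class and is therefore its stationary distribution. Thus \eqref{eq:bound} holds for the stationary distribution of every such class, and hence for all mixtures.

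\medskip\noindent
(ii) Consider a non-zero state. With positive probability, all links generate pairs and no request arrives. Every type belongs to some matching, so the maximum weight is then positive, and a request is served with positive probability. The total queue size can therefore decrease at every step until it reaches zero. Hence $\mf 0$ is accessible from every state, and $P(\mf 0,\mf 0)>0$. So there is only one positive recurrent class, and it is aperiodic. By (i) the chain enters it almost surely, which gives uniqueness and convergence.

Finally, \eqref{eq:region} gives $\lambda_i\le\rho<1$. If the types arrive independently, then $\Prob(\mf A(0)=\mf 0)\ge\prod_i(1-\lambda_i)>0$. \qed

\end{document}
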